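\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\VP}{\mathsf{VP}}
\newcommand{\sharpP}{\#\mathsf{P}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\PM}{PM}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Lower Bounds for the Tree Expansion of the Maximum-Entropy Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netser Zernik, Schlank and Tessler wrote the Taylor coefficients of the maximum-entropy estimate as sums over trees, and proposed the problem of computing them efficiently. We prove that computing a coefficient exactly is $\sharpP$-hard, even when the alphabet is listed explicitly, has size linear in the order, and all constraints but one are imposed. The sum of all trees of a given order can be evaluated in polynomial time, and we show that it is a universal arithmetic circuit. A form in $n$ variables which has a homogeneous program with $S$ multiplications is the leading term of an estimate on $6S+2n$ letters, restricted to a coordinate subspace. Hence the trees cannot be replaced by polynomial-size formulas of bounded depth, and along a line the first correction to linear regression can have order exponential in the size of the alphabet.
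\end{abstract}

\maketitle

\section{Introduction}

Let $\Sigma$ be a finite alphabet with a reference distribution $Q$, and suppose that all we know about an unknown distribution on $\Sigma$ is the expectations $\rho_1,\ldots,\rho_k$ of some observables. Jaynes' principle \cite{Jaynes} selects the distribution $P$ which has these expectations and is closest to $Q$ in relative entropy. When $Q$ is uniform, $P$ is the maximum-entropy distribution. A further observable $s$ is then estimated by $\sigma(\rho)=\ee_Ps$.

Netser Zernik, Schlank and Tessler \cite{NST} expanded $\sigma$ and the Lagrange multipliers of $P$ in powers of $\rho$. They expressed each coefficient as a sum over labeled trees whose vertices carry moments or cumulants of $Q$. The linear part of $\sigma$ is linear regression, and the trees supply the corrections to it. The number of trees grows quickly with the order, and \cite[Section 2.3]{NST} raises the problem of computing the expansion efficiently, order by order.

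In this paper we show how far this can be done. There are two versions of the problem, with different answers.

The first asks for a single coefficient. If the constraints determine $P$ completely, a coefficient is a known multiple of one moment. Theorem \ref{thm:matchings} shows that as soon as one constraint is missing, a coefficient can count the perfect matchings of a cubic graph, so computing it is $\sharpP$-hard. A standard algorithm finds the coefficient of $\rho_1^{i_1}\cdots\rho_n^{i_n}$ from $\prod_h(i_h+1)$ evaluations. Theorem \ref{thm:every} shows that, under the exponential time hypothesis, a positive power of this number is necessary whatever the shape of the multi-index.

The second asks for the total contribution of order $d$, as a polynomial in $\rho$. This polynomial has a small arithmetic circuit. Theorem \ref{thm:universal} proves the converse: every form with a small circuit is the leading term of the estimate on a small alphabet, once some of the $\rho_i$ are set to zero. For fixed $d$, the size of the alphabet and the number of multiplications plus the number of variables determine each other up to a constant factor. Two unconditional limits on the expansion follow, Corollary \ref{cor:circuits}(b) and Theorem \ref{thm:delay}.

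The hardness results for entropy maximization that we know of concern exponentially large alphabets which are described implicitly. Examples are permutations \cite{AWY}, independent sets \cite{BGS}, and the general relation with counting in \cite{SV}. For a listed alphabet, $P$ can be approximated in polynomial time \cite{StV}. All our examples have listed alphabets and uniform $Q$, so the difficulty comes from the expansion itself. Tree formulas for Legendre transforms and inverse functions are developed further in \cite{JKM,JKT}. We know of no earlier lower bound for the expansion of \cite{NST}.

The main tool is the $2\times2$ table, whose maximum-entropy filling multiplies its two marginals. When tables share variables, each one disturbs those which feed it. We control this disturbance in two ways: by showing that it has higher order, and by canceling it with additional letters. The first way is related to the familiar encoding of a polynomial map in the gradient of one potential \cite{dBE}; here the potential must be an entropy. The second uses the classical rational formula for the independence model, see \cite[Example 7]{Huh}.

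The next subsection fixes the notation. Section \ref{sec:results} states the results. Subsection \ref{sec:tables} contains the two constructions, and Subsection \ref{sec:proofs} the proofs of the theorems.

\subsection{Constraint problems and their expansions}

Write $N=|\Sigma|$ and $\ee=\ee_Q$, assume that $Q$ has full support, and give $\rr^\Sigma$ the inner product $\ee[fg]$.

\begin{defn}
A \emph{problem} consists of $\Sigma$, $Q$, observables $r_1,\ldots,r_k$ such that $1,r_1,\ldots,r_k$ are orthonormal, and a target $s$ orthogonal to $\mathcal L=\operatorname{span}(1,r_1,\ldots,r_k)$. It is \emph{uniform} if $Q$ is uniform.
\end{defn}

These are the augmented normalized KL constraint problems of \cite{NST}. For small $\rho\in\rr^k$, let $P$ minimize $D(P\|Q)$ subject to $\ee_Pr_i=\rho_i$, and let $z=dP/dQ$. We will use the following standard description of $z$.

\begin{lem}\label{lem:criterion}
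A positive function $z$ with $\ee z=1$ and $\ee[r_iz]=\rho_i$ for all $i$ is the density of the minimizer if and only if $\log z\in\mathcal L$.
\end{lem}

\begin{proof}
Necessity is the Lagrange condition. If $\log z\in\mathcal L$ and $P=zQ$, then every feasible $P'$ satisfies $D(P'\|Q)-D(P\|Q)=D(P'\|P)\geq0$.
\end{proof}

The density $z$ is analytic near $\rho=0$ \cite[Lemma 1.3]{NST}. The \emph{exponential parameters} and the \emph{target expectation} are
\[
\lambda_j=-\ee[r_j\log z]=\sum_IL_{j,I}\rho^I,\qquad \sigma=\ee[sz]=\sum_IM_I\rho^I .
\]
The numbers $L_{j,I}$ and $M_I$ are the tree sums of \cite{NST}. Let $\sigma_d$ be the homogeneous part of $\sigma$ of degree $d$. For a multi-index $I=(i_1,\ldots,i_n)$, extended by zeros if $n<k$, put
\[
|I|=\sum_hi_h,\qquad T(I)=\prod_h(i_h+1).
\]

For statements about running time we use \emph{explicit problems}. These are uniform problems given by integer vectors $s,\tilde r_1,\ldots,\tilde r_k$, where $r_h=\tilde r_h/\|\tilde r_h\|$. Then $M_I$ and $\|\tilde r_j\|L_{j,I}$ are rational multiples of $\prod_h\|\tilde r_h\|^{-i_h}$, and computing a coefficient means finding this rational factor. In the reductions below we complete orthogonal integer vectors to an orthogonal integer basis of a given rational subspace. The Gram--Schmidt process does this in polynomial time.

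\section{Results}\label{sec:results}

\subsection{Single coefficients}

We begin with the upper bound against which the lower bounds are measured. It is an instance of standard methods for power series \cite{BK,GUW}.

\begin{prop}\label{prop:upper}
The value $\sigma_d(\rho)$ can be computed with $O(Nd(k+d))$ arithmetic operations, and so can the part of degree $d$ of each $\lambda_j$. For an explicit problem, $M_I$ and $L_{j,I}$ can be computed in time $T(I)$ times a polynomial in $|I|$ and the input size.
\end{prop}

Note that $T(I)\leq2^{|I|}$, and that the time is polynomial in $|I|$ when $k$ is fixed.

At the other extreme, if $k=N-1$ then $s=0$ and $z=1+\sum\rho_ir_i$. For $d=|I|\geq1$ this gives
\[
L_{j,I}=\frac{(-1)^d(d-1)!}{I!}\,\ee[r_jr^I].
\]
The next case is already hard. Let $\PM(G)$ be the number of perfect matchings of a graph $G$, and let $\tau(X)$ be the power series with $\tau(0)=0$ which solves
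\begin{equation}\label{eq:tau}
\artanh\tau=X\,\frac{1+\tau^2}{(1-\tau^2)^2}.
\end{equation}
Let $\tau_m$ and $\tau'_m$ be the coefficients of $X^m$ in $\tau$ and in $\tau/(1-\tau^2)$.

\begin{thm}\label{thm:matchings}
Let $G$ be a loopless $\Delta$-regular graph on $2m$ vertices, $\Delta\geq1$. There is an explicit problem with $N=4\Delta m$ letters and $k=N-2$ constraints such that, for the multi-indices $I=(1,\ldots,1)$ and $I'=(0,1,\ldots,1)$ of length $2m$,
\[
M_I=\frac{m!\,\tau_m}{\Delta^m}\PM(G),\qquad
L_{1,I'}=\frac{(m-1)!\,\tau'_{m-1}}{\Delta^m}\PM(G).
\]
The numbers $\tau_j,\tau_j'$ are positive for odd $j$. Computing $M_I$, or $L_{j,I}$, is $\sharpP$-hard under Turing reductions, even for explicit problems with $k=N-2$ and $N\leq6|I|+6$.
\end{thm}

The following theorem applies to every multi-index, and concerns only the question of whether the trees cancel. The number of missing constraints is no longer restricted.

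\begin{thm}\label{thm:every}
Let $I=(i_1,\ldots,i_n)$ have positive entries, written in binary. Let $\varphi$ be a $3$-CNF formula with $m$ clauses, where $1\leq m\leq\frac1{28}\log_2T(I)$. In time polynomial in $\log T(I)$ one can construct an explicit problem in which $M_I\neq0$ if and only if $\varphi$ is satisfiable.
\end{thm}

\begin{rem}
The exponential time hypothesis implies that satisfiability of $3$-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ \cite{IPZ}. Take any sequence of multi-indices $I_b$, computable in time polynomial in $b$, with $b\leq\log_2T(I_b)=O(b)$. Under the hypothesis, no algorithm decides whether $M_{I_b}=0$ in time $T(I_b)^{o(1)}$ times a polynomial in the input size. Since $|I|<T(I)$, Proposition \ref{prop:upper} is then optimal up to a constant in the exponent. This includes $I_b=(1,\ldots,1)$, $I_b=(2^b)$, and the shapes between them. The same bound holds for approximating $M_{I_b}$ within any multiplicative factor.
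\end{rem}

\subsection{Whole orders}

\begin{defn}
A \emph{homogeneous program} with $S$ multiplications is a sequence of polynomials $y_1,\ldots,y_{n+S}$, with assigned degrees $e_1,\ldots,e_{n+S}$, of the following kind. For $h\leq n$ we have $y_h=x_h$ and $e_h=1$. For $g>n$,
\[
y_g=a_g(y)\,b_g(y),\qquad e_g=\alpha_g+\beta_g,
\]
where $a_g$ is a real linear form in earlier terms of degree $\alpha_g$, and $b_g$ is one in earlier terms of degree $\beta_g$. The program \emph{computes} every linear combination of its terms of one degree.

For a nonzero real form $f(x_1,\ldots,x_n)$ of degree $d\geq2$, let $S(f)$ be the least number of multiplications in a program which computes $f$. Let $N(f)$ be the least number of letters of a uniform problem with $k\geq n$ and
\begin{equation}\label{eq:leading}
\sigma(\rho_1,\ldots,\rho_n,0,\ldots,0)=f(\rho_1,\ldots,\rho_n)+O(|\rho|^{d+1}).
\end{equation}
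\end{defn}

\begin{thm}\label{thm:universal}
For every such form,
\[
\max\Big\{n,\ \frac{2S(f)}{d(d-1)}\Big\}\ \leq\ N(f)\ \leq\ 6S(f)+2n.
\]
\end{thm}

Recall that $\VP$ is the class of sequences of polynomials whose degree, number of variables and arithmetic circuit size are polynomially bounded \cite{Valiant,BCS}. We take the constants of a circuit to be real.

\begin{cor}\label{cor:circuits}
\begin{enumerate}[(a)]
\item A sequence of nonzero forms of degree at least $2$, with polynomially bounded degree, is in $\VP$ if and only if $N(f)$ is polynomially bounded along it.
\item There is no fixed depth at which the forms $\sigma_d$ of all uniform problems have arithmetic circuits of size polynomial in $N+d$. This holds with unbounded fan-in and with constants which depend arbitrarily on the problem.
\item For $d\geq2$, the permanent of any real $d\times d$ matrix is the coefficient $M_{(1,\ldots,1)}$ of order $d$ of a uniform problem on at most $8d$ letters.
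\item Let $c>1$. If coefficients of order $d$ of explicit problems can be computed in time $c^d$ times a polynomial in $d$ and the input size, then permanents of $d\times d$ zero-one matrices can be computed in time $c^dd^{O(1)}$.
\end{enumerate}
\end{cor}

By (d), improving the base $2$ in Proposition \ref{prop:upper} requires improving the base $2$ of Ryser's formula \cite{Ryser}.

Our last result concerns the number of orders one may have to compute before seeing any correction to linear regression.

\begin{thm}\label{thm:delay}
Consider problems on $N\geq8$ letters.
\begin{enumerate}[(a)]
\item If $\sigma\not\equiv0$, then $\sigma_d\neq0$ for some $d\leq N-1$.
\item There is a uniform problem in which $\sigma(t,0,\ldots,0)$ vanishes at $t=0$ to order exactly $2^{\lfloor(N-2)/6\rfloor}$.
\item For every problem and every $u\in\rr^k$, the function $\sigma(tu)$ is either identically zero or vanishes at $t=0$ to order at most $(2N)^{4N}$.
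\end{enumerate}
\end{thm}

\subsection{Further discussion and open questions}

These results are about exact computation in the worst case. The effects that we construct can be very small compared with $\|s\|$, so they do not rule out good additive approximations. Free access to individual moments would not remove the hardness in Theorem \ref{thm:matchings}, because each moment of a listed alphabet is a sum of $N$ products.

Three gaps remain. We do not know whether the largest order in Theorem \ref{thm:delay} is $2^{O(N)}$. We do not know the best dependence on $d$ in Theorem \ref{thm:universal}. Finally, Theorem \ref{thm:every} determines the cost of a coefficient only up to a power, and we have not tried to optimize the constant $28$.

\section{Constructions and Proofs of the Theorems}

\subsection{Arithmetic with two-by-two tables}\label{sec:tables}

The first construction runs a homogeneous program to leading order, at a constant cost per multiplication.

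\begin{lem}\label{lem:leading}
Suppose that a homogeneous program with $S$ multiplications computes the form $f(x_1,\ldots,x_n)$ of degree $d\geq2$. For every $N\geq6S+2n$ there is a uniform problem on $N$ letters which satisfies \eqref{eq:leading}.
\end{lem}

\begin{proof}
Introduce variables $v_1,\ldots,v_{n+S}$ and give $v_j$ the weight $e_j$. Call a linear form \emph{pure} if all its variables have the same weight. The forms $a_g(v)$ and $b_g(v)$ are pure, so
\[
B(v)=4\sum_{g>n}\big(a_g(v)^2+b_g(v)^2+v_g^2\big)
\]
is block diagonal with respect to weight. Choose $K$ larger than its eigenvalues. Diagonalizing each block gives $n+S$ pure forms $\ell_j$ with
\begin{equation}\label{eq:padding}
K|v|^2=B(v)+2\sum_j\ell_j(v)^2 .
\end{equation}

\emph{The problem.} Take four letters $(g,\xi,\eta)$ for each multiplication and two letters $(j,\xi)$ for each form $\ell_j$, where $\xi,\eta=\pm1$. Define
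\[
z_v(g,\xi,\eta)=1+\xi a_g(v)+\eta b_g(v)+\xi\eta v_g,\qquad z_v(j,\xi)=1+\xi\ell_j(v).
\]
Add letters with $z_v=1$ until there are $N$ in all, and write $z_v=1+\sum_jv_ju_j$ with $u_j\in\rr^\Sigma$. We have $\ee z_v=1$, and by \eqref{eq:padding} the sum of $(z_v-1)^2$ over all letters is $K|v|^2$. Thus the $u_j$ have mean zero, are orthogonal, and have the common norm $\theta=\sqrt{K/N}$.

Let $\mathcal L$ be the orthogonal complement of $u_{n+1},\ldots,u_{n+S}$. Put $r_h=u_h/\theta$ for $h\leq n$, and complete $1,r_1,\ldots,r_n$ to an orthonormal basis of $\mathcal L$. When $\rho_{n+1}=\cdots=\rho_k=0$, the feasible densities are the nonnegative $z_v$ with $v_h=\rho_h/\theta$ for $h\leq n$. By Lemma \ref{lem:criterion}, the remaining coordinates of the minimizer satisfy
\[
\frac{\partial\Phi}{\partial v_g}=0\quad(g>n),\qquad \Phi(v)=\sum_{\omega\in\Sigma}z_v(\omega)\log z_v(\omega).
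\]

\emph{The equations.} Expand $\Phi$ in powers of $z_v-1$ and sum over the signs. The terms which survive are the even powers of the $\ell_j$, and the products $a_{g'}^{p}b_{g'}^{q}v_{g'}^{r}$ in which $p,q,r$ have the same parity. The quadratic part is $\frac K2|v|^2$, and the cubic part is $-4\sum_{g'}a_{g'}b_{g'}v_{g'}$.

Consider one of these terms which involves $v_g$. If its exponents are even, it contains the square of a pure form of weight $e_g$. Its weight is therefore at least $2e_g$, with equality only if it is that square. If its exponents are odd, its weight is at least $2e_{g'}\geq2e_g$. Equality forces $p=q=r=1$ and $e_{g'}=e_g$. In that case $a_{g'}$ and $b_{g'}$ have smaller weight than $v_g$, so $g'=g$. The equations therefore read
\begin{equation}\label{eq:fixed}
v_g=\frac4K\,a_g(v)b_g(v)+R_g(v)\qquad(g>n),
\end{equation}
where every monomial of $R_g$ has weight greater than $e_g$ and ordinary degree at least $2$.

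\emph{The solution.} The right side of \eqref{eq:fixed} has no constant or linear terms. So there is a unique solution in power series in $v_1,\ldots,v_n$ without constant terms, and it is obtained by iteration from zero. Each iteration preserves the property that $v_g$ vanishes to order at least $e_g$. Hence $R_g$ contributes only in degrees above $e_g$, and induction on $g$ gives
\[
v_g=(4/K)^{e_g-1}\,y_g(v_1,\ldots,v_n)+\text{terms of degree greater than }e_g .
\]
Write $f=\sum c_gy_g$, with the sum over terms of degree $d$, and take $s=C\sum c_gu_g$. Then $s\perp\mathcal L$, and on our subspace
\[
\sigma=C\theta^2\sum c_gv_g=C\theta^{2-d}(4/K)^{d-1}f(\rho_1,\ldots,\rho_n)+O(|\rho|^{d+1}).
\]
Choose $C$ so that the constant is $1$.
\end{proof}

To reach coefficients beyond the leading order we need a construction with no error term.

\begin{lem}\label{lem:exact}
Let $y_h=x_h$ for $h\leq n$, and let
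\[
y_i=\sum_{(a,b)\in E_i}y_ay_b\qquad(n<i\leq p),
\]
where $E_i$ is a list of pairs of indices smaller than $i$. Assume that each $h\leq n$ occurs in some pair, and let $f$ be the sum of some of the $y_i$ with $i>n$. From these lists one can construct in polynomial time an explicit problem such that, near the origin,
\[
\sigma(c_1x_1,\ldots,c_nx_n,0,\ldots,0)=c_0f(x)
\]
for some positive constants $c_0,\ldots,c_n$.
\end{lem}

\begin{proof}
Let $d_j$ be the number of occurrences of $j$ in all the pairs, counting both positions. Let $K$ be the least integer larger than all $|E_i|$ and all $2d_j$. Put $Y_j=Ky_j$, so that $Y_i=K^{-1}\sum_{E_i}Y_aY_b$, and put $g_{j,\eta}=1+\eta Y_j$ for $\eta=\pm1$. The $g_{j,\eta}$ are positive for small $x$.

For $i>n$ and each $\eta$, form a list $w_1,\ldots,w_{2K}$ of monomials in the symbols $g_{j,\pm1}$. It contains $g_{a,\xi}\,g_{b,\xi\eta}$ for each $(a,b)\in E_i$ and each $\xi=\pm1$, and its other entries are $1$. Then
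\begin{equation}\label{eq:average}
\sum_\alpha w_\alpha=2K+2\eta\sum_{E_i}Y_aY_b=2Kg_{i,\eta}.
\end{equation}
To $(i,\eta)$ we attach two kinds of letters:
\begin{itemize}
\item $4K^2$ letters, indexed by pairs $(\alpha,\beta)$, with $z=w_\alpha w_\beta/g_{i,\eta}$;
\item $4K^2-8Kd_i>0$ letters with $z=g_{i,\eta}$.
\end{itemize}
By \eqref{eq:average}, the values of the first kind add up to $4K^2g_{i,\eta}$. Since $g_{i,1}+g_{i,-1}=2$, we get $\ee z=1$ for the uniform distribution on all the letters.

Let $\nu_{j,\xi}(\omega)$ be the exponent of the symbol $g_{j,\xi}$ in $z(\omega)$. We claim that
\begin{equation}\label{eq:cancel}
\sum_{\omega}\nu_{j,\xi}(\omega)z(\omega)=
\begin{cases}8Kd_j\,g_{j,\xi}&\text{if }j\leq n,\\ 0&\text{if }j>n.\end{cases}
\end{equation}
By \eqref{eq:average}, the numerators of the letters of the first kind attached to $(i,\eta)$ contribute $4K\sum_\alpha\nu_{j,\xi}(w_\alpha)w_\alpha$, where $\nu_{j,\xi}(w_\alpha)$ is the exponent in $w_\alpha$. Over both values of $\eta$, a pair $(a,b)$ supplies each of the four products $g_{a,\pm1}g_{b,\pm1}$ once. So each occurrence of $j$ contributes $4K\cdot2g_{j,\xi}$, for a total of $8Kd_jg_{j,\xi}$. If $j>n$, the denominators contribute a further $-4K^2g_{j,\xi}$, and the letters of the second kind contribute $(4K^2-8Kd_j)g_{j,\xi}$. This proves \eqref{eq:cancel}.

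Let $\mathcal L$ be spanned by $1$ and the $\nu_{j,\xi}$. Then $\log z\in\mathcal L$. By \eqref{eq:cancel}, $\ee[rz]$ is an affine function of $x$ for every $r\in\mathcal L$, so it equals its Taylor polynomial of degree one:
\begin{equation}\label{eq:affine}
\ee[rz]=\ee r+\sum_{h\leq n}x_h\ee[ru_h],\qquad u_h=\frac{\partial z}{\partial x_h}\Big|_{x=0}=K(\nu_{h,1}-\nu_{h,-1}).
\end{equation}
The vectors $u_h$ lie in $\mathcal L$ and have mean zero. Equation \eqref{eq:cancel} gives $\ee[u_hz]=16K^3d_hx_h/N$, so they are orthogonal and nonzero. Take $\tilde r_h=u_h$ for $h\leq n$, and complete $1,u_1,\ldots,u_n$ to an orthogonal basis of $\mathcal L$. By \eqref{eq:affine} and Lemma \ref{lem:criterion}, $z$ is the minimizer for $\rho_h=\|u_h\|x_h$ $(h\leq n)$ and $\rho_h=0$ $(h>n)$.

For each summand $y_i$ of $f$, choose one letter of the second kind with $z=g_{i,1}$. Let $s_0$ be the indicator of the chosen letters. Then $\ee[s_0z]=\ee s_0+Kf/N$. As $f$ has no linear terms, $s_0$ is orthogonal to every $u_h$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Equation \eqref{eq:affine} now gives $\ee[(\Pi s_0)z]=\ee s_0$. We take for $s$ a positive multiple of $s_0-\Pi s_0$ with integer entries.
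\end{proof}

\subsection{Proofs of the main theorems}\label{sec:proofs}

\subsubsection{Proofs of the coefficient theorems}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $z_m$ and $l_m$ be the parts of degree $m$ of $z$ and $\log z$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. We have $z_1=l_1=\sum\rho_ir_i$. For $m\geq2$, the constraints give $\Pi z_m=0$, and Lemma \ref{lem:criterion} gives $l_m\in\mathcal L$. Differentiating $z=e^{\log z}$ along a ray, we obtain
\begin{equation}\label{eq:recursion}
b_m=\sum_{j=1}^{m-1}\frac jm\,l_jz_{m-j},\qquad l_m=-\Pi b_m,\qquad z_m=l_m+b_m,
\end{equation}
where products are taken letter by letter. Each step costs $O(N(m+k))$ operations. The required values are $\ee[sz_d]$ and $-\ee[r_jl_d]$.

If $F$ is a form of degree $|I|$, its coefficient at $I$ is the finite difference
\[
\frac1{I!}\sum_{0\leq J\leq I}(-1)^{|I|-|J|}\binom IJF(J),
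\]
which has $T(I)$ terms. For an explicit problem we apply this with $z_1=\sum_hJ_h\tilde r_h$. If $D$ is a common denominator of the entries of $\Pi$, then $m!D^{m-1}z_m$ and $m!D^{m-1}l_m$ are integral, by induction. The entries of $z_m$ and $l_m$ are bounded by $C^m$, where $C$ has polynomially many digits, by comparison of \eqref{eq:recursion} with the Catalan recursion. So all the numbers involved have polynomially many digits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matchings}]
A letter is an edge $e=\{a,b\}$ of $G$ together with signs $\xi_a,\xi_b$ at its ends. There are $4\Delta m$ letters. For each vertex $a$, let $r_a=\sqrt m\,\xi_a$ on the edges containing $a$, and $r_a=0$ elsewhere. Let $s=\xi_a\xi_b$ on the edge $\{a,b\}$. The functions $1,s,r_1,\ldots,r_{2m}$ are orthonormal. Complete $r_1,\ldots,r_{2m}$ to an orthonormal basis $r_1,\ldots,r_{N-2}$ of $\{1,s\}^\perp$.

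Set $\rho_h=0$ for $h>2m$, and write $x_a=\sqrt m\,\rho_a$ and $t=\sigma(\rho)$. On the edge $\{a,b\}$ the minimizer is
\[
z=1+\xi_ax_a+\xi_bx_b+st,
\]
and Lemma \ref{lem:criterion} says that $\ee[s\log z]=0$. We only want multilinear coefficients, so we work modulo the squares $x_a^2$. In this quotient ring,
\begin{equation}\label{eq:log}
\log z=\log(1+st)+\frac{\xi_ax_a+\xi_bx_b}{1+st}-\frac{s\,x_ax_b}{(1+st)^2}.
\end{equation}
Multiply by $s$ and average over the signs and the edges. The middle term drops out, because reversing both signs preserves $s$. What remains is
\[
\artanh t=X\frac{1+t^2}{(1-t^2)^2},\qquad X=\frac1{\Delta m}\sum_{\{a,b\}\in E(G)}x_ax_b .
\]
Equivalently $t=X\psi(t)$, where
\[
\psi(t)=\frac{t(1+t^2)}{(1-t^2)^2\artanh t}=\frac{1+t^2}{1-t^2}\Big(1-\sum_{j\geq1}\frac{2t^{2j}}{4j^2-1}\Big)^{-1}.
\]
Since $X$ is nilpotent, this equation has a unique solution without constant term, namely $t=\tau(X)$. The series $\psi$ is even and all its even coefficients are positive. By Lagrange inversion, $\tau_j=\frac1j[t^{j-1}]\psi^j$ is positive for odd $j$ and zero for even $j$. The same then holds for $\tau_j'$.

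The coefficient of $x_1\cdots x_{2m}$ in $X^m$ is $m!\PM(G)/(\Delta m)^m$, and no other power of $X$ contains this monomial. Passing from $x$ to $\rho$ multiplies it by $m^m$. This proves the formula for $M_I$.

Now set $x_1=0$ as well. Multiplying \eqref{eq:log} by $-r_1$ and averaging gives
\[
\lambda_1=\frac{\sqrt m}{\Delta m}\,\frac t{1-t^2}\sum_{\{1,b\}\in E(G)}x_b .
\]
The coefficient of $x_2\cdots x_{2m}$ in $X^{m-1}\sum_{\{1,b\}}x_b$ is $(m-1)!\PM(G)/(\Delta m)^{m-1}$. Passing to $\rho$ multiplies it by $m^{m-1/2}$, and the formula for $L_{1,I'}$ follows.

Counting perfect matchings in $3$-regular bipartite graphs is $\sharpP$-hard \cite{DL}. Adding a disjoint copy of $K_{3,3}$ changes the parity of $m$ and multiplies the count by $6$. So we may assume that $m$ is odd when we use $M_I$, and even when we use $L_{1,I'}$. The factors in front of $\PM(G)$ are then positive and computable in polynomial time, and $N=12m=6|I|=6|I'|+6$.
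\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
We pass through exact cover and then write sets as digits, as in Karp's reduction to the knapsack problem \cite{Karp}.

Take one element for each clause of $\varphi$, one for each variable which appears in it, and one for each occurrence of a literal. There are at most $7m$ elements. Take the following sets:
\begin{itemize}
\item for each variable and each truth value, the variable together with those of its occurrences which this value makes false;
\item for each occurrence, its singleton, and the pair formed by it and its clause.
\end{itemize}
Every element lies in at most three sets. An exact cover chooses a value for each variable and a true occurrence in each clause, and every such choice extends to an exact cover by singletons. So an exact cover exists if and only if $\varphi$ is satisfiable.

Put $b_h=\lfloor\log_4(3i_h+1)\rfloor\geq1$. Then $1+4+\cdots+4^{b_h-1}\leq i_h$, and
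\[
4b_h\geq2(b_h+1)>\log_2(i_h+1).
\]
Hence $\sum_hb_h>7m$. Assign to the elements distinct monomials $x_h^{4^j}$ with $0\leq j<b_h$. At least one of these monomials is left unused. Let $x^J$ be the product of the assigned monomials, so that $J\leq I$ and $J\neq I$. Put $\mu_0=x^{I-J}$. Number the sets $1,\ldots,p$, and let $\mu_j$ be the product of the monomials of the elements of the $j$-th set. Consider
\[
f=\mu_0\Big(\prod_{j=1}^p(1+\mu_j)-1\Big).
\]
Each element lies in at most three sets, so no carries occur in base $4$ when the $\mu_j$, $j\geq1$, are multiplied. Therefore the coefficient of $x^I$ in $f$ is the number of exact covers.

It remains to put $f$ in the form of Lemma \ref{lem:exact}. The monomials $\mu_0,\ldots,\mu_p$ are nonconstant and divide $x^I$. They are obtained from the $x_h$ by repeated squaring and multiplication, and we include every $x_h^2$ among the squares. Set
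\[
\delta_0=\mu_0,\qquad \delta_j=\sum_{i<j}\delta_i\mu_j\quad(1\leq j\leq p).
\]
Then $f=\delta_1+\cdots+\delta_p$. This system has size polynomial in $\log T(I)$. In the problem given by Lemma \ref{lem:exact}, $M_I$ is a positive multiple of the number of exact covers.
\end{proof}

\subsubsection{Proofs of the theorems on whole orders}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
The upper bound is Lemma \ref{lem:leading}. Conversely, suppose that a problem on $N$ letters satisfies \eqref{eq:leading}. Then $N>k\geq n$. With $\rho_h=0$ for $h>n$, the recursion \eqref{eq:recursion} is a homogeneous program. It uses $N(m-1)$ multiplications in degree $m$, and it computes $\ee[sz_d]=f$. Hence $S(f)\leq Nd(d-1)/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:circuits}]
(a) A circuit of size $C$ for a form of degree $d$ gives a homogeneous program with $O(Cd^2)$ multiplications, by splitting each gate into its homogeneous parts (Strassen; see \cite{BCS}). A program with $S$ multiplications gives a circuit of size $O(S(n+S))$. Now apply Theorem \ref{thm:universal}.

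(b) Let $f_d$ be the $(1,1)$ entry of a product of $d$ generic $d\times d$ matrices. Limaye, Srinivasan and Tavenas \cite{LST} proved that in characteristic zero these forms have no polynomial-size circuits of any fixed depth. The form $f_d$ has $d^3$ variables and $S(f_d)\leq d^3$. By Theorem \ref{thm:universal}, it is obtained from the form $\sigma_d$ of a uniform problem on at most $8d^3$ letters by setting variables to zero. This operation increases neither size nor depth.

(c) The form $\prod_{i=1}^d\sum_{h=1}^dA_{ih}x_h$ is computed with $d-1$ multiplications, and its coefficient at $x_1\cdots x_d$ is the permanent of $A$. Apply Lemma \ref{lem:leading}.

(d) Take the same form for a zero-one matrix, multiplying in one factor at a time. In the proof of Lemma \ref{lem:leading}, choose $K=4d^2+8$. Then $\frac12(K|v|^2-B(v))$ has an integer, diagonally dominant matrix, which is block diagonal and has no positive entries off the diagonal. So it is a sum of $O(d^3)$ squares of pure forms $v_a$ and $v_a-v_b$. Use these forms as the $\ell_j$ in \eqref{eq:padding}; their number played no role except in counting the letters. All the $u_j$ are now integer vectors. Taking for $s$ the vector $u_g$ of the last multiplication, we obtain in polynomial time an explicit problem whose coefficient $M_{(1,\ldots,1)}$ is a known nonzero multiple of the permanent.
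\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
(a) The map $\rho\mapsto\lambda$ is an analytic change of coordinates near $0$, and
\[
\sigma=\ee[se^{-\lambda\cdot r}]\big/\ee[e^{-\lambda\cdot r}].
\]
On a generic line through $\lambda=0$, the numerator is a nonzero combination of at most $N$ distinct exponentials. By the Vandermonde determinant, it vanishes to order at most $N-1$.

(b) Let $S=\lfloor(N-2)/6\rfloor$. The form $x_1^{2^S}$ is computed by $S$ squarings. Apply Lemma \ref{lem:leading} with $n=1$.

Part (c) is proved in Appendix \ref{app}.
\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:delay}(c)}\label{app}

We use Gabrielov's multiplicity estimate \cite[Theorem 3]{Gab}. Let $V$ be a vector field on $\mathbb C^N$ whose coefficients are polynomials of degree at most $q$, where $q\geq1$, and suppose that $V$ does not vanish at a given point. Let $F$ be a polynomial of degree at most $p$, where $p\geq N-1$, which does not vanish identically on the trajectory through this point. Then the order of vanishing of $F$ along the trajectory at that point is at most
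\[
2^{2N-1}\sum_{j=1}^N\big(p+(j-1)(q-1)\big)^{2N}.
\]

We may assume that $u\neq0$. Let $R$ be the matrix with columns $1,r_1,\ldots,r_k$, let $\hat u=(0,u)^{\mathsf T}$, and put $H(z)=R^{\mathsf T}\diag(Qz)R$. Along the line $\rho=tu$ we have $\log z=R\vartheta(t)$ for some $\vartheta(t)\in\rr^{k+1}$. Differentiating the constraints gives $H(z)\vartheta'=\hat u$, so
\[
z'=\diag(z)\,R\,H(z)^{-1}\hat u .
\]
At $t=0$ we have $z=1$ and $H(z)$ is the identity matrix. Hence, up to a regular change of parameter, $z(t)$ is the trajectory through $1$ of
\[
V(z)=\diag(z)\,R\,\operatorname{adj}(H(z))\,\hat u .
\]
This field has degree at most $k+1\leq N$, and $V(1)=\sum u_ir_i\neq0$. Apply the estimate to the linear polynomial $F(z)=\ee[sz]$, with $p=N-1$ and $q=N$. If $\sigma(tu)\not\equiv0$, its order of vanishing is at most $2^{2N-1}N\cdot N^{4N}\leq(2N)^{4N}$. \qed

\begin{thebibliography}{99}

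\bibitem{AWY} S. Agrawal, Z. Wang and Y. Ye, \emph{Parimutuel betting on permutations}, arXiv:0804.2288.

\bibitem{dBE} M. de Bondt and A. van den Essen, \emph{A reduction of the Jacobian conjecture to the symmetric case}, Proc. Amer. Math. Soc. 133 (2005), 2201--2205.

\bibitem{BK} R. P. Brent and H. T. Kung, \emph{Fast algorithms for manipulating formal power series}, J. ACM 25 (1978), 581--595.

\bibitem{BGS} G. Bresler, D. Gamarnik and D. Shah, \emph{Hardness of parameter estimation in graphical models}, arXiv:1409.3836.

\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, 1997.

\bibitem{DL} P. Dagum and M. Luby, \emph{Approximating the permanent of graphs with large factors}, Theoret. Comput. Sci. 102 (1992), 283--305.

\bibitem{Gab} A. Gabrielov, \emph{Multiplicity of a zero of an analytic function on a trajectory of a vector field}, in The Arnoldfest, Amer. Math. Soc., 1999; arXiv:math/9702229.

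\bibitem{GUW} A. Griewank, J. Utke and A. Walther, \emph{Evaluating higher derivative tensors by forward propagation of univariate Taylor series}, Math. Comp. 69 (2000), 1117--1130.

\bibitem{Huh} J. Huh, \emph{Varieties with maximum likelihood degree one}, arXiv:1301.2732.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci. 63 (2001), 512--530.

\bibitem{JKM} D. M. Jackson, A. Kempf and A. H. Morales, \emph{A robust generalization of the Legendre transform for QFT}, arXiv:1612.00462.

\bibitem{JKT} S. Jansen, T. Kuna and D. Tsagkarogiannis, \emph{Virial inversion and density functionals}, arXiv:1906.02322.

\bibitem{Jaynes} E. T. Jaynes, \emph{Information theory and statistical mechanics}, Phys. Rev. 106 (1957), 620--630.

\bibitem{Karp} R. M. Karp, \emph{Reducibility among combinatorial problems}, in Complexity of Computer Computations, Plenum, 1972, 85--103.

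\bibitem{LST} N. Limaye, S. Srinivasan and S. Tavenas, \emph{Superpolynomial lower bounds against low-depth algebraic circuits}, Proc. 62nd IEEE FOCS (2021), 804--814.

\bibitem{NST} A. Netser Zernik, T. M. Schlank and R. J. Tessler, \emph{Exact maximum-entropy estimation with Feynman diagrams}, arXiv:1512.00752.

\bibitem{Ryser} H. J. Ryser, \emph{Combinatorial Mathematics}, Carus Mathematical Monographs 14, 1963.

\bibitem{SV} M. Singh and N. K. Vishnoi, \emph{Entropy, optimization and counting}, arXiv:1304.8108.

\bibitem{StV} D. Straszak and N. K. Vishnoi, \emph{Maximum entropy distributions: bit complexity and stability}, arXiv:1711.02036.

\bibitem{Valiant} L. G. Valiant, \emph{Completeness classes in algebra}, Proc. 11th ACM STOC (1979), 249--261.

\end{thebibliography}

\end{document}
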